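# A Short Proof of the Statistical Consistency of QR-STAR under the Multispecies Coalescent Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** QR-STAR roots a species tree using the frequencies of unrooted five-taxon gene trees. Tabatabaee, Roch, and Warnow (RECOMB 2023) showed that it is statistically consistent under the multispecies coalescent. Their proof relies on tabulated polynomial formulas for gene tree probabilities, nineteen separate estimates of these polynomials, and a computer comparison of rooted five-taxon trees. We prove the same theorem without any of these ingredients. By looking only at the first two coalescences, we show that the probability of a five-taxon gene tree is the sum of weights attached to its two cherries, with a correction for at most three trees. Every equality and inequality used by QR-STAR can be read from this formula. The proof covers all admissible cost coefficients and all root-identifying sets of quintets.

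**Keywords:** Species Tree Rooting · Statistical Consistency · Multispecies Coalescent · Exchangeability

## 1 Introduction

The root of a species tree gives evolution its direction, but most methods that combine gene trees return an unrooted tree. Under the multispecies coalescent (MSC), the discordance among gene trees carries information about the root. Allman, Degnan, and Rhodes (ADR) [1] showed that the distribution of unrooted gene tree topologies determines the rooted species tree when there are at least five taxa. They associated with each rooted five-taxon tree a system of equalities and inequalities among the fifteen gene tree probabilities.

Quintet Rooting (QR) [8] scores a candidate root by how badly the observed frequencies violate these relations. Tabatabaee, Roch, and Warnow [6] added a test for the shape of each rooted quintet and proved that the resulting method, QR-STAR, is statistically consistent. Their journal article [7] also gives sample complexity bounds. Our comparisons and numbered citations refer to [6].

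Most of the work in [6] lies in two lemmas. Its Lemma 2 takes the polynomial formulas of [1] and bounds nineteen differences between them, one at a time. Its Lemma 3 shows that distinct rooted trees of the same shape have conflicting inequalities, by computing the conflicts for every pair of trees.

In this paper we replace the first lemma, together with the formulas behind it, by one probabilistic observation: when three or four lineages are available for the second coalescence, the three remaining topologies are equally likely. We replace the second lemma by a short argument about the least probable gene trees. The ADR relations are derived here, and no result of [1] or [6] is assumed. We use only two basic properties of the MSC and Hoeffding's inequality.

Several ideas come from earlier work. ADR [1] explained their equalities by symmetry and exchangeability, and found their inequalities by comparing sums over coalescent histories. They also recognized the species tree from its least probable gene trees, an idea that our Lemma 3 adapts. Conditioning on early coalescences is used for split probabilities in [2]. The fact that one coalescence determines a quartet is standard (see [3]), and treating populations one at a time underlies the recent algorithm for quintet probabilities in [4]. Our final comparison of costs follows the outline of [6]. The new ingredient is the additive formula of Lemma 1, which we have not seen stated elsewhere.

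Section 2 describes the model and the ADR partial orders, and Section 3 defines QR-STAR. Section 4 states three lemmas and deduces consistency, and Section 5 concludes. The lemmas are proved in Appendix A. Appendix B, which is not needed for consistency, recovers the explicit bound of [6].

## 2 Background

### 2.1 The Multispecies Coalescent

A *model species tree* $R$ is a rooted binary tree whose internal branches have positive, finite lengths. A *clade* is the set of taxa below an internal node, possibly the root. The branch above a clade is its *population*, and the root population has infinite length. One lineage starts at each leaf and moves toward the root. Any two lineages in the same population merge at rate 1. The *gene tree* is the unrooted topology produced by these mergers.

We use two standard properties of this model.

- **(M1)** The total merger rate in a population depends only on its number of lineages. We may therefore first draw the number of mergers in every population, and then let each merger join a uniformly random pair of the lineages present.
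- **(M2)** The gene tree restricted to a set $q$ of taxa follows the MSC on the induced species tree $R|_q$.

### 2.2 The ADR Partial Orders

An unrooted binary tree on $\{a,b,c,d,e\}$ is determined by its two *cherries*, the pairs of leaves with a common neighbor. We write $P|P'$ for the tree with cherries $P$ and $P'$, and divide the fifteen trees into eight groups:

$$
\begin{aligned}
G_1&=\{ab|de\}, & G_5&=\{ac|be,\ bc|ae\},\\
G_2&=\{ab|ce\}, & G_6&=\{ac|bd,\ bc|ad\},\\
G_3&=\{ab|cd\}, & G_7&=\{ad|ce,\ bd|ce,\ cd|ae,\ cd|be\},\\
G_4&=\{ac|de,\ bc|de\}, & G_8&=\{ad|be,\ bd|ae\}.
\end{aligned}
$$

The group $G_i$ contains the tree called $T_i$ in [1,6]. Several subscripts denote a union, so $G_{78}=G_7\cup G_8$.

Each of the 105 rooted binary trees on five taxa is a relabeling of one of the three trees in Table 1. The table divides the gene trees into *classes* and partially orders the classes.

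**Table 1.** The ADR partial orders. Classes separated by a comma are not compared with each other.

| Shape | Representative | Order on the classes |
|---|---|---|
| caterpillar | $((((a,b),c),d),e)$ | $G_1\succ G_2,G_4\succ G_5\succ G_{78}$ and $G_3\succ G_2,G_6\succ G_5$ |
| balanced | $(((a,b),c),(d,e))$ | $G_1\succ G_{23},G_4\succ G_{56}\succ G_{78}$ |
| pseudo-caterpillar | $(((a,b),(d,e)),c)$ | $G_1\succ G_{23},G_4,G_8\succ G_{567}$ |

The classes and order of any other rooted tree are obtained by relabeling. For a rooted tree $r$, we write $t\sim_r t'$ if the gene trees $t,t'$ are in the same class, and $t\succ_r t'$ if the class of $t$ is above that of $t'$. For now these are only definitions.

Each order has a class $L(r)$ below all the others. For caterpillar and balanced trees there is also a class $M(r)$ below all the others except $L(r)$. Their sizes are

$$
\text{caterpillar: } |L|=6,\ |M|=2;\qquad
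\text{balanced: } |L|=6,\ |M|=4;\qquad
\text{pseudo-caterpillar: } |L|=8. \tag{1}
$$

## 3 QR-STAR

The input is an unrooted species tree $T$, a fixed nonempty set $Q$ of quintets (sets of five taxa), and $k$ gene trees. For $q\in Q$, let $\hat u_q$ be the empirical distribution of the gene trees restricted to $q$. QR-STAR [6] returns a rooting $R'$ of $T$ that minimizes $\sum_{q\in Q}\mathrm{Cost}^*(R'|_q,\hat u_q)$, where

$$
\mathrm{Cost}^*(r,\hat u)=\sum_{t\sim_r t'}\alpha_{t,t'}\,|\hat u(t)-\hat u(t')|
+\sum_{t\succ_r t'}\beta_{t,t'}\max\bigl(0,\hat u(t')-\hat u(t)\bigr)
+C\,\mathbf 1\bigl[S(r)\ne\hat S(\hat u)\bigr]. \tag{2}
$$

Here $S(r)$ is the shape of $r$, and $\hat S(\hat u)$ is the estimated shape defined below. The first sum is over unordered pairs of distinct trees. The second may be over all comparable pairs or only over pairs in adjacent classes, and our proof applies to both conventions.

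The coefficients $\alpha_{t,t'}\ge0$, $\beta_{t,t'}>0$, and $C>0$ are arbitrary constants, and the first two may depend on $r$. Let $\beta_{\min}$ be the smallest $\beta_{t,t'}$, and let $\bar\alpha=\max_r\sum_{t\sim_r t'}\alpha_{t,t'}$.

### 3.1 Estimating the Shape

For a vector $v$ with sorted entries $v_{(1)}\le\dots\le v_{(15)}$, let $\Delta_j(v)=v_{(j+1)}-v_{(j)}$. The shape test uses the threshold

$$
A=A(k)=\sqrt{\tfrac2k\ln(30|Q|k)},
$$

which tends to 0 as $k\to\infty$. The estimate $\hat S(\hat u)$ is

- pseudo-caterpillar if $\Delta_6(\hat u)<A$;
- balanced if $\Delta_6(\hat u)\ge A$ and $\Delta_8(\hat u)<A$;
- caterpillar otherwise.

## 4 Theoretical Results

As in [6], the input gene trees are independent samples from the MSC, observed without error. For a five-taxon model tree, $u$ denotes the gene tree distribution and $\langle P\rangle$ denotes the smallest clade containing the pair $P$.

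**Lemma 1 (Cherry formula).** *Let $R$ be a model species tree whose topology is one of the representatives in Table 1. There are weights $w_B$, one for each clade $B$, and numbers $s'\ge s\ge0$ such that*

$$
u(P|P')=w_{\langle P\rangle}+w_{\langle P'\rangle}+
\begin{cases}
s' & \text{if } P|P'\in G_1,\\
s & \text{if } P|P'\in G_4,\\
0 & \text{otherwise.}
\end{cases} \tag{3}
$$

*Moreover, $w_B>w_{B'}$ whenever $B\subsetneq B'$, and $s>0$ if $abc$ is a clade.*

Substituting the eight groups into this formula gives the relations found by ADR.

**Lemma 2 (ADR relations).** *For every five-taxon model species tree $R$, we have $u(t)=u(t')$ if $t\sim_R t'$, and $u(t)>u(t')$ if $t\succ_R t'$.*

**Definition 1 (Gap).** *The gap of a five-taxon model species tree $R$ is $\gamma(R)=\min\{u(t)-u(t'):t\succ_R t'\}$.*

The gap is positive by Lemma 2. The last lemma is purely combinatorial.

**Lemma 3 (Reversed pair).** *If $r\neq r'$ are rooted binary trees of the same shape on the same five taxa, then there are gene trees $t,t'$ with $t\succ_r t'$ and $t'\succ_{r'}t$.*

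### 4.1 Statistical Consistency

Let $u_q$ be the true distribution of the gene tree restricted to $q$. Let $\mathcal E$ be the event that $\|\hat u_q-u_q\|_\infty<A/2$ for every $q\in Q$. Hoeffding's inequality [5] states that an average of $k$ independent indicator variables differs from its mean by at least $\epsilon$ with probability at most $2e^{-2k\epsilon^2}$. A union bound therefore gives

$$
\mathbb P(\mathcal E)\ge1-15|Q|\cdot2e^{-kA^2/2}=1-\frac1k. \tag{4}
$$

**Theorem 1 (Five taxa).** *Let $R$ be a five-taxon model species tree with gap $\gamma$. Suppose that $\|\hat u-u\|_\infty<A/2$ and that*

$$
A\le\gamma/2,\qquad \bar\alpha A<\min\bigl(C,\ \beta_{\min}(\gamma-A)\bigr). \tag{5}
$$

*Then $R$ is the unique minimizer of $\mathrm{Cost}^*(\cdot,\hat u)$ among all 105 rooted trees. Consequently, QR-STAR is statistically consistent on five taxa, even if the unrooted topology is not given.*

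*Proof.* We first check the shape test. By Lemma 2 and the class sizes in (1):

- a pseudo-caterpillar has $\Delta_6(u)=0$;
- a balanced tree has $\Delta_6(u)\ge\gamma$ and $\Delta_8(u)=0$;
- a caterpillar has $\Delta_6(u)\ge\gamma$ and $\Delta_8(u)\ge\gamma$.

Sorting does not increase the $\ell_\infty$ distance between two vectors, so $|\Delta_j(\hat u)-\Delta_j(u)|<A$. Since $\gamma\ge 2A$, it follows that $\hat S(\hat u)=S(R)$.

Similarly, $|\hat u(t)-\hat u(t')|<A$ when $t\sim_R t'$, and

$$
\hat u(t)-\hat u(t')>\gamma-A>0\qquad\text{when } t\succ_R t'. \tag{6}
$$

Only the first sum in (2) can contribute to the cost of $R$, so that cost is at most $\bar\alpha A$.

A tree of a different shape costs at least $C$. If $r\ne R$ has the same shape, Lemma 3 gives $t,t'$ with $t\succ_R t'$ and $t'\succ_r t$. Choose a chain $t'=t_0\succ_r\dots\succ_r t_m=t$ through adjacent classes. By (6),

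$$
\mathrm{Cost}^*(r,\hat u)\ge\beta_{\min}\sum_{i=1}^m\bigl(\hat u(t_i)-\hat u(t_{i-1})\bigr)
=\beta_{\min}\bigl(\hat u(t)-\hat u(t')\bigr)>\beta_{\min}(\gamma-A).
$$

By (5), every tree other than $R$ costs more than $R$. Since $A(k)\to0$, condition (5) holds for all large $k$, and consistency follows from (4). □

**Definition 2 ([6]).** *A set $Q$ of quintets is root-identifying for $T$ if any two distinct rootings of $T$ induce different rooted trees on some $q\in Q$.*

**Theorem 2 (Statistical consistency of QR-STAR; Theorem 2 of [6]).** *Let $R$ be a model species tree with $n\ge5$ leaves and unrooted topology $T$, and let $Q$ be root-identifying for $T$. Given $T$ and $k$ true gene trees, QR-STAR returns the rooted topology of $R$ with probability at least $1-1/k$ for all sufficiently large $k$.*

*Proof.* By (M2), $u_q$ is the gene tree distribution of $R|_q$. Take $k$ so large that (5) holds with $\gamma=\gamma(R|_q)$ for each of the finitely many $q\in Q$. On the event $\mathcal E$, Theorem 1 shows that $R|_q$ is the unique minimizer of $\mathrm{Cost}^*(\cdot,\hat u_q)$ for every $q\in Q$. Any other rooting differs from $R$ on some quintet in $Q$, so its total cost is strictly larger. The claim follows from (4). □

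*Remark 1.* These proofs need only that the gap is positive. Appendix B shows that the cherry formula also gives $\gamma(R|_q)\ge h(R)$, where $h$ is the path length parameter of [6]. The first sum in (2) has at most 31 terms, so $\bar\alpha\le31\max\alpha_{t,t'}$. Hence the sufficient condition on $k$ in Eq. 7 of [6] implies (5), and the finite-sample guarantee of that paper is retained.

## 5 Discussion and Concluding Remarks

The consistency of QR-STAR rests on a simple feature of the coalescent on five taxa. A cherry gains weight from each population in which it can form, and these weights add. Additivity can fail only when the second merger occurs in a population holding just two lineages. This accounts for the ADR classes and their order for all three shapes, without evaluating any probability as a function of the branch lengths.

The proof of Lemma 1 uses only that mergers join uniformly random pairs and that certain patterns of merger counts have positive probability. A similar decomposition might help to explain the quintet probabilities of phylogenetic networks, which are studied by symbolic computation in [4].

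# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

Order the populations by increasing clade size, breaking ties in a fixed way. List the mergers population by population, and in order of occurrence within each population. The words "first" and "second" refer to this list. Call the second merger *free* if its population holds at least three lineages just before it, and *forced* otherwise. The population of the first merger, and whether the second is free, depend only on the merger counts in (M1).

The first merger creates a cherry $P$ and leaves four lineages. The second splits these four into two pairs: the pair that merges, and the other two. The three possible splits correspond to the three gene trees with cherry $P$.

*Free mergers.* If the population holds three lineages, each split arises from one of its three pairs. If it holds four, each split arises from two of its six pairs. In both cases the three splits are equally likely. Define

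$$
\lambda_B=\frac{\mathbb P(\text{the first merger is in population } B\text{ and the second is free})}{3\binom{|B|}{2}},
\qquad
w_B=\sum_{\text{clades } B'\supseteq B}\lambda_{B'}.
$$

A first merger in $B$ joins a uniformly random pair of taxa of $B$. To produce $P|P'$, it must join either $P$ or $P'$. Therefore

$$
\mathbb P(\text{the gene tree is } P|P'\text{ and the second merger is free})
=\sum_{B\supseteq P}\lambda_B+\sum_{B\supseteq P'}\lambda_B
=w_{\langle P\rangle}+w_{\langle P'\rangle}.
$$

With positive probability, the first merger is in $B$ and all the others are in the root population. Thus every $\lambda_B$ is positive, and $w_B>w_{B'}$ whenever $B\subsetneq B'$.

*Forced mergers.* Only one merger precedes the second, so a forced second merger lies in a clade with two or three taxa. If the clade has two taxa, the first merger was in another such clade. The two clades are then $ab$ and $de$, and the gene tree is $ab|de$. If the clade has three taxa, it is $abc$, the first merger joined a pair $P\subset abc$, and the gene tree is $P|de$. Here $P=ab$ if the first merger was in population $ab$, and $P$ is uniform on $\{ab,ac,bc\}$ if it was in population $abc$.

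Forced mergers therefore contribute

$$
s=\tfrac13\,\mathbb P(\text{the first two mergers are both in population } abc)
$$

to each tree in $G_4$, some $s'\ge s$ to the tree in $G_1$, and nothing to the other trees. We have $s>0$ if $abc$ is a clade, and $s=0$ otherwise. Adding the free and forced contributions gives (3). □

### A.2 Proof of Lemma 2

After relabeling, $R$ is one of the representatives in Table 1. Write $w_*$ for the weight of the root clade. Formula (3) gives the following probability for each tree in each group.

| Group | Caterpillar | Balanced | Pseudo-caterpillar |
|---|---|---|---|
| $G_1$ | $w_{ab}+w_*+s'$ | $w_{ab}+w_{de}+s'$ | $w_{ab}+w_{de}+s'$ |
| $G_2$ | $w_{ab}+w_*$ | $w_{ab}+w_*$ | $w_{ab}+w_*$ |
| $G_3$ | $w_{ab}+w_{abcd}$ | $w_{ab}+w_*$ | $w_{ab}+w_*$ |
| $G_4$ | $w_{abc}+w_*+s$ | $w_{abc}+w_{de}+s$ | $w_{de}+w_*+s$ |
| $G_5$ | $w_{abc}+w_*$ | $w_{abc}+w_*$ | $w_{abde}+w_*$ |
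| $G_6$ | $w_{abc}+w_{abcd}$ | $w_{abc}+w_*$ | $w_{abde}+w_*$ |
| $G_7$ | $w_{abcd}+w_*$ | $2w_*$ | $w_{abde}+w_*$ |
| $G_8$ | $w_{abcd}+w_*$ | $2w_*$ | $2w_{abde}$ |

Groups in the same class have identical entries. The caterpillar inequalities $G_1\succ G_2$ and $G_4\succ G_5$ hold because $s'\ge s>0$. Every other downward step in Table 1 replaces one or both clades by strictly larger ones and does not increase the correction term. It therefore strictly lowers the probability. □

### A.3 Proof of Lemma 3

We first show that a tree of known shape is determined by its class $L$ and, when it is defined, its class $M$. Call a pair of taxa *absent* from a class if it is not a cherry of any tree in the class. The following rules commute with relabeling, so it suffices to check them on the representatives.

For the pseudo-caterpillar, the pairs absent from $L=G_{567}$ are $ab$ and $de$. These are its two-taxon clades, and they determine the tree.

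For the other two shapes, the pairs absent from $L=G_{78}$ are $ab,ac,bc,de$. The only triangle among them gives the clade $abc$. The only side of this triangle that is also absent from $M$ gives the clade $ab$. This determines the balanced tree. For the caterpillar, $d$ is the only taxon that lies in no cherry of $M=G_5$, which gives the remaining clade $abcd$.

Now let $r\ne r'$ have the same shape. Suppose that $L(r)\ne L(r')$. These sets have equal size, so we can choose $t\in L(r')\setminus L(r)$ and $t'\in L(r)\setminus L(r')$. Then $t\succ_r t'$ and $t'\succ_{r'}t$.

If instead $L(r)=L(r')$, then $M(r)$ and $M(r')$ are defined, distinct, and of equal size. Choose $t\in M(r')\setminus M(r)$ and $t'\in M(r)\setminus M(r')$. Neither lies in the common lowest class, so again $t\succ_r t'$ and $t'\succ_{r'}t$. □

## B An Explicit Bound on the Gap

This appendix is used only in Remark 1. Let $f$ be the length of the shortest internal branch of $R$, and let $g$ be the length of the longest path made of internal branches. We show that, for every quintet $q$,

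$$
\gamma(R|_q)\ge h(R):=\tfrac1{18}e^{-3g}(1-e^{-f})^2.
$$

In $R|_q$, internal branches have length at least $f$ and internal paths have length at most $g$. By A.2, each downward step lowers the probability either by at least $\lambda_B$ for some non-root clade $B$ or, in a caterpillar, by at least $s$. It suffices to bound these two quantities.

The populations with at most three taxa form an internal path, along which the merger rate is at most 3. So, with probability at least $(1-e^{-f})e^{-3g}$, a merger occurs in $B$ and no other merger occurs on this path. In that case the first merger is in $B$ and the second is free. Since $3\binom{|B|}2\le18$, we get $\lambda_B\ge h(R)$.

For a caterpillar, let $x$ and $y$ be the lengths of populations $ab$ and $abc$. Let $E_j$ be independent exponential variables of rate $j$. Then

$$
s=\tfrac13e^{-x}\,\mathbb P(E_3+E_1\le y)\ge\tfrac13e^{-x}\,\mathbb P(E_2+E_1\le y)=\tfrac13e^{-x}(1-e^{-y})^2\ge h(R),
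$$

because $E_2+E_1$ is distributed as the maximum of two independent exponential variables of rate 1. □
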